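\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\dz}{\operatorname{dz}}
\newcommand{\head}[1]{\par\vspace{0.6cm}\noindent{\bf #1}\par\nopagebreak}
\begin{document}

\title{Nonlinear Stability of Interval Systems:\\ Strong Failure of Kharitonov-Like Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\small

\begin{abstract}
The circle and Popov criteria for an interval plant have vertex tests. We show that nonlinear stability itself has none. For every globally Lipschitz feedback that vanishes at zero and is not linear, there is a fourth order interval plant with one uncertain coefficient whose vertices are globally exponentially stable, while stable and oscillating members alternate any prescribed number of times. In the same order, the exact absolute stability margin can alternate arbitrarily often between arbitrarily large and arbitrarily small values. Hence no function definable in an o-minimal structure approximates this margin within a constant factor on all stable fourth order plants, for either time-varying or time-invariant nonlinearities. Finally, for any number of uncertain coefficients and a suitable order, a prescribed member of the coefficient box can oscillate with unit saturation while all members outside an arbitrarily small neighborhood of it are absolutely stable in a prescribed large sector.
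\end{abstract}

\vspace{0.6cm}

\section{Introduction}

By Kharitonov's theorem \cite{khar}, four polynomials decide the Hurwitz stability of a real interval family of any order. The edge theorem \cite{bart} gives a one-dimensional testing set for polytopes, whereas Ackermann \cite{ack} showed that such reductions break down under multilinear parameter dependence. Much work has gone into carrying Kharitonov's theorem over to the Lur'e problem, where an interval plant is closed by a sector nonlinearity. Vertex results were found for the circle criterion by Chapellat, Dahleh and Bhattacharyya \cite{chap}, and for the Popov criterion by Dahleh, Tesi and Vicino \cite{dtv}. Wang \cite{wang} computes an index $\gamma_0$ from twelve vertex plants and, when $\gamma_0<0$, obtains absolute stability of the whole family in every sector $[0,k]$ with $k<-1/\gamma_0$. These theorems concern sufficient conditions. They leave open whether stability of the vertex loops, however established, implies stability of the family.

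This paper answers that question in the negative, in four senses.
\begin{enumerate}
\item Among globally Lipschitz feedbacks vanishing at zero, only the linear ones admit a vertex theorem. All others fail in order four, with one uncertain coefficient (Theorem 1).
\item The vertices do not bound the absolute stability margin of a fourth order family within any constant factor. The margin can collapse and recover arbitrarily often along one edge (Theorem 2).
\item Consequently, absolute stability of fourth order plants has no finite criterion in the sense of o-minimal definability, even if any constant factor in the sector may be lost (Theorem 3).
\item For $d$ uncertain coefficients and a suitable order, a testing set valid for all families must be dense in the box. In the examples that show this, the twelve vertex bound of \cite{wang} is almost exact, although the true margins of the vertices are as large as we please (Theorem 4).
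\end{enumerate}

The mechanism is resonance between weakly damped modes. Such modes have long been known to give counterexamples to the Aizerman and Kalman conjectures. The plant of Theorem 1 has the form used by Fitts \cite{fitts}, Willems \cite{will} obtained oscillations by averaging at a resonance, and further counterexamples are in \cite{bara,bern}. Here we show that a dense set of resonances produces oscillations, and we prove global stability between them. Counting components to exclude a finite criterion is the idea of Kozyakin \cite{koz}, who proved that stability of discrete-time switched systems is not semialgebraic. In continuous time, absolute stability with time-varying nonlinearities has an explicit criterion in order two \cite{marg} and a characterization by periodic motions in order three \cite{pyat}. A recent negative result \cite{kha26} shows that one particular test, that of O'Shea, Zames and Falb, is not necessary in discrete time. Theorem 3 concerns all definable tests at once.

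\section{Preliminaries}

A plant is a quotient $G=g/f$ of real polynomials, with $f$ monic and $\deg g<\deg f=n$. In an interval plant the coefficients range independently over closed intervals, some of which may be points. With $D=d/dt$, the closed loop is
\begin{equation}\label{loop}
f(D)x=-\Phi(t,y),\qquad y=g(D)x .
\end{equation}
We say that $G$ is {\it stable with} $\Phi$ if (\ref{loop}) is globally exponentially stable in the state $(x,\dots,x^{(n-1)})$, and that $G$ {\it oscillates with} $\Phi$ if (\ref{loop}) has a nonconstant periodic solution. The sector $[0,k]$ consists of the $\Phi$ with $\Phi(t,0)=0$ and $0\le y\Phi(t,y)\le ky^2$. The plant is {\it absolutely stable in} $[0,k]$ if it is stable with all of them, including the time-varying ones. The letter $C$ denotes constants that may change from line to line.

A {\it triple} $(e,g,h)$ consists of an even monic real polynomial $e$ with simple roots $\pm j\omega_1,\dots,\pm j\omega_N$, $\omega_m>0$, and real polynomials $g,h$ of degree less than $2N$. Its dampings and residues are
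\begin{equation}
\alpha_m=\Re\frac{h(j\omega_m)}{e'(j\omega_m)},\qquad r_m=\frac{g(j\omega_m)}{e'(j\omega_m)} .
\end{equation}
A property holds {\it near the triple} if, for some $\epsilon_0>0$, it holds for all plants
\begin{equation}\label{weak}
\frac{\epsilon\tilde g}{\tilde e+\epsilon\tilde h},\qquad 0<\epsilon<\epsilon_0,
\end{equation}
where $(\tilde e,\tilde g,\tilde h)$ is a triple with the same $N$ and coefficients within $\epsilon_0$ of those of $(e,g,h)$. If a property holds near every triple of a compact set, one $\epsilon_0$ serves for the whole set.

The roots of $\tilde e$ are simple and imaginary. By the implicit function theorem, the poles of (\ref{weak}) closed by a constant gain $k$ therefore have real parts
\begin{equation}\label{poles}
-\epsilon\,(\alpha_m+k\Re r_m+o(1))\qquad(\epsilon_0\to0),
\end{equation}
uniformly for bounded $k$. Similarly, the residue of (\ref{weak}) at the pole near $j\omega_m$ is $\epsilon(r_m+o(1))$.

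Let $\mathcal T$ be the closure of $\{(e^{j\omega_1t},\dots,e^{j\omega_Nt}):t\in\mathbb R\}$. It is a compact connected group. Denote its coordinate characters by $\chi_m$, and Haar probability and expectation by $\Prob$ and $\E$. For $z\in\mathbb C^N$ write $\chi z=(\chi_mz_m)_m$, and let $|z|$ be the Euclidean norm. The {\it defect} of a finite set of frequencies is their number minus the dimension of their span over $\mathbb Q$. If the defect is zero, the $\chi_m$ are independent and uniform on the circle.

The first lemma is a global form of the averaging principle.

\head{Lemma 1}

Let a triple have all $\alpha_m\ge1/2$. Choose $k>0$ and numbers $C_m>0$, and put
\begin{equation}
y(z)=2\Re\sum_m C_mz_m,\qquad v(z)=2\Re\sum_m \bar r_mz_m/C_m .
\end{equation}
Suppose $F:\mathbb C^N\to\mathbb R$ satisfies $F(0)=0$, $|F(z)-F(z')|\le C(|z|+|z'|)|z-z'|$ and
\begin{equation}\label{mean}
\E F(\chi z)\le|z|^2/2,\qquad\forall z .
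\end{equation}
Then, near the triple, the plant is stable with every $\Phi$ such that $|\Phi(t,y)|\le k|y|$ and $-\Phi(t,y(z))v(z)\le F(z)$ for all arguments.

Proof: Let $f$ be the denominator of (\ref{weak}), $s_m$ its root near $j\omega_m$, and $\epsilon\tilde r_m$ the residue there. For a solution $x$ of the loop put $z_m=\epsilon\tilde r_mC_m^{-1}f_m(D)x$, where $f_m(s)=f(s)/(s-s_m)$. By partial fractions the output is $y(z)$, and
\begin{equation}\label{modal}
\dot z_m=s_mz_m-\epsilon\tilde r_mC_m^{-1}\Phi(t,y(z)) .
\end{equation}
By (\ref{poles}) with zero gain,
\begin{equation}\label{energy}
\frac{d}{dt}|z|^2\le\epsilon\left(-|z|^2+F(z)+o(1)|z|^2\right).
\end{equation}

The functions $\chi\mapsto F(\chi z)/|z|^2$, $z\ne0$, are uniformly bounded and equicontinuous on $\mathcal T$. Hence their time averages converge to their Haar means uniformly in $z$. With $\Omega=\operatorname{diag}(\omega_m)$, we can thus fix $T$ such that
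\[
\int_0^TF(e^{j\Omega t}z)\,dt\le\tfrac34T|z|^2,\qquad\forall z .
\]
By (\ref{modal}) and Gronwall's inequality, $z(t_0+t)=e^{j\Omega t}z(t_0)+o(1)|z(t_0)|$ for $0\le t\le T$. Integrating (\ref{energy}), we get for small $\epsilon_0$
\[
|z(t_0+T)|^2\le(1-\epsilon T/8)\,|z(t_0)|^2 .
\]
So $z$, $y$ and $\Phi(t,y)$ decay exponentially, with bounds proportional to the initial state. Since $f$ is Hurwitz, so does the state of (\ref{loop}). This completes the proof.

\vspace{0.3cm}

The next estimate is related to Nazarov's uniform version of Zygmund's inequality \cite{naz}. We prove the form we need. Its constants do not depend on $N$.

\head{Lemma 2}

Let $\omega_1,\dots,\omega_N$ be distinct and positive, with defect at most $c$. Put $y_w=2\Re\sum w_m\chi_m$ and $\mu_c=4^{-c}/(2c+2)$. For $|w|=1$, $r\ge2$ and $0<\delta\le1$,
\begin{equation}
\E|y_w|^r\le C(c,r),\qquad \Prob(|y_w|\le\delta)\le C(c)\,\delta^{\mu_c}.
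\end{equation}

Proof: Choose among the $\omega_m$ a basis of their rational span that includes an index with largest $|w_m|$. Call its indices free. There are at most $c$ other indices, so the free ones carry at least $1/(c+1)$ of $|w|^2$. The free characters are independent. The moment bound follows from Khintchine's inequality for the free terms and the trivial bound for the others.

Suppose first that all indices are free. The characteristic function of $y_w$ is $\prod J_0(2|w_m|\xi)$. The Bessel function satisfies $|J_0(2x)|\le(1+c_0x^2)^{-1/4}$ for some $c_0>0$, so the product has modulus at most $(1+c_0\xi^2)^{-1/4}$. Esseen's inequality \cite{pet},
\[
\Prob(|X|\le\delta)\le C\delta\int_{|\xi|\le1/\delta}|\E e^{j\xi X}|\,d\xi,
\]
gives the bound $C\sqrt\delta$. Passing to the real or the imaginary part, we obtain for every nonzero complex combination of free characters and their conjugates, and every $\delta>0$,
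\begin{equation}\label{free}
\Prob\Big(\Big|\sum a_\chi\chi\Big|\le\delta|a|\Big)\le C\sqrt\delta .
\end{equation}

In general, let $\psi_1,\dots,\psi_l$, $l\le2c$, be the remaining characters and their conjugates. Let $T_u$ denote translation by $u\in\mathcal T$. For $u=(u_1,\dots,u_l)\in\mathcal T^l$, the operator $\prod_i(T_{u_i}-\psi_i(u_i))$ annihilates every $\psi_i$. It maps $y_w$ to
\[
y^u=\sum_\chi a_\chi\prod_i\big(\chi(u_i)-\psi_i(u_i)\big)\,\chi,\qquad \sum_\chi|a_\chi|^2\ge\frac2{c+1},
\]
where $\chi$ runs over the free characters and their conjugates.

Let $A=\{|y_w|\le\delta\}$. By $l$ applications of the Cauchy--Schwarz inequality, the pairs $(x,u)$ for which all $2^l$ points $x\prod_{i\in I}u_i$, $I\subset\{1,\dots,l\}$, lie in $A$ have probability at least $\Prob(A)^{2^l}$. For these pairs $|y^u(x)|\le2^l\delta$.

Each $\chi\bar\psi_i$ is a nontrivial character of a connected group, hence uniform on the circle. Thus $|\chi(u_i)-\psi_i(u_i)|<\eta$ with probability at most $\eta$. By Markov's inequality, outside a set of $u$ of probability $2l\eta$, the characters whose $l$ factors are all at least $\eta$ in modulus carry at least half of $\sum|a_\chi|^2$. The coefficient vector of $y^u$ then has norm at least $\eta^l/\sqrt{c+1}$. By (\ref{free}),
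\[
\Prob(A)^{2^l}\le2l\eta+C(c)\sqrt{\delta/\eta^l}.
\]
Take $\eta=\delta^{1/(l+2)}$. This completes the proof.

\head{Lemma 3}

Fix $c\ge0$ and $2<\varsigma<2+\mu_c$. There is a constant $C_*=C_*(c,\varsigma)$ with the following property. Let $k,a>0$, $0<\theta\le1$ and
\begin{equation}\label{gain}
C_*\,ka\,\theta^{\varsigma}\le1 .
\end{equation}
Let a triple have all $\alpha_m\ge1/2$. Let $S$ be a set of modes whose frequencies have defect at most $c$ and whose residues satisfy
\begin{equation}
0<\Re r_m\le a,\qquad|\Im r_m|\le\theta\,\Re r_m .
\end{equation}
Suppose the other residues, if any, satisfy $|r_m|\le\eta$, where $\eta=\eta(N,k,a)>0$ is small enough. Then, near the triple, the plant is absolutely stable in $[0,k]$.

Proof: Apply Lemma 1 with $F=k\max(-yv,0)$, taking $C_m=\sqrt{\Re r_m}$ on $S$ and $C_m=\sqrt\eta$ elsewhere. Only (\ref{mean}) needs proof.

The modes outside $S$ contribute at most $2\sqrt{\eta N}|z|$ to $y$ and to $v$, and those in $S$ at most $2\sqrt{2aN}|z|$. For small $\eta(N,k,a)$, deleting the former changes $F$ by at most $|z|^2/4$. After the deletion $y(\chi z)=y_w$ and $v(\chi z)=y_w+y_{\tilde w}$, where $w=(C_mz_m)_{m\in S}$, $|w|^2\le a|z|^2$ and $|\tilde w|\le\theta|w|$. The product $-y_w(y_w+y_{\tilde w})$ is at most $y_{\tilde w}^2/4$, and it is positive only if $|y_w|\le|y_{\tilde w}|$.

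Normalize $|w|=1$. Splitting according to whether $|y_{\tilde w}|\le\delta$, Lemma 2 gives
\[
\E\big[y_{\tilde w}^2\,1_{\{|y_w|\le|y_{\tilde w}|\}}\big]\le C(c)\,\delta^{2+\mu_c}+C(c,r)\,\delta^2(\theta/\delta)^r .
\]
Take $\delta=\theta^{\varsigma/(2+\mu_c)}$ and then $r$ large, depending only on $c$ and $\varsigma$. The right side is at most $C_*\theta^\varsigma$. By homogeneity and (\ref{gain}), the modes in $S$ contribute at most $|z|^2/4$ to the mean of $F$. This completes the proof.

\vspace{0.3cm}

Oscillations will come from harmonic balance, justified by a fixed point argument as in \cite{berg}. For a finite nonempty set $S$ of positive integers and a time-invariant Lipschitz $\Phi$, write
\begin{equation}\label{df}
Y(t)=2\Re\sum_{m\in S}Y_me^{jmt}\quad(Y_m\ne0),\qquad
W_m=\frac1{2\pi Y_m}\int_0^{2\pi}\Phi(Y(t))e^{-jmt}dt .
\end{equation}
A continuous map from a compact box in $\mathbb R^l$ to $\mathbb R^l$ is said to {\it change sign} if, after multiplication by a continuous family of invertible real matrices, its $i$-th component is positive on one face normal to the $i$-th axis and negative on the opposite face, for every $i$. By the Poincar\'e--Miranda theorem, every continuous map uniformly close enough to such a map has a zero.

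\head{Lemma 4}

Let $\lambda$ range over a compact box in $\mathbb R^{2|S|}$, and let $Y$ depend continuously on $\lambda$. For each small $\epsilon>0$, let a plant $G_{\epsilon,\lambda}$ with Hurwitz denominator and a number $\nu=\nu_{\epsilon,\lambda}>0$ depend continuously on $\lambda$. Suppose that, uniformly in $\lambda$ as $\epsilon\to0$,
\begin{equation}
\frac1{G_{\epsilon,\lambda}(jm\nu)}\to Z_m(\lambda)\quad(m\in S),\qquad
\sup_{m\in\mathbb Z,\ |m|\notin S}|G_{\epsilon,\lambda}(jm\nu)|\to0 .
\end{equation}
If the map $(Z_m+W_m)_{m\in S}$ changes sign, then for every small $\epsilon$ some $G_{\epsilon,\lambda}$ oscillates with $\Phi$.

Proof: Consider real $w\in L^2(0,2\pi)$ without harmonics in $\pm S$, and the equations for Fourier coefficients
\[
\hat w(m)=-G_{\epsilon,\lambda}(jm\nu)\,\widehat{\Phi(Y+w)}(m),\qquad|m|\notin S .
\]
For small $\epsilon$ the right side defines a contraction. Its fixed point $w$ is continuous in $\lambda$ and tends to zero uniformly. The remaining equations
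\[
\frac1{G_{\epsilon,\lambda}(jm\nu)}+\frac{\widehat{\Phi(Y+w)}(m)}{Y_m}=0,\qquad m\in S,
\]
are a uniformly small continuous perturbation of $Z_m+W_m=0$, so they have a solution $\lambda$. Put $y(t)=(Y+w)(\nu t)$ and write $G_{\epsilon,\lambda}=g/f$. Comparing Fourier coefficients shows that the periodic solution of $f(D)x=-\Phi(y)$ satisfies $g(D)x=y$. It is nonconstant since $Y_m\ne0$. This completes the proof.

\section{Fourth Order Interval Plants}

Fix a polynomial $g$ of degree at most three, and consider
\begin{equation}\label{fam}
G_b(s)=\frac{\epsilon\,g(s)}{(s+\epsilon)^4+(s+\epsilon)^2+b},\qquad b\in J=\left[\tfrac18,\tfrac15\right].
\end{equation}
Only the constant coefficient of the denominator is uncertain. As $\epsilon\to0$, this plant is near the triple $(e_b,g,e_b')$, where $e_b=s^4+s^2+b$. Both dampings equal $1$. The frequencies $\omega_1<\omega_2$ satisfy $\omega_1^2+\omega_2^2=1$, and their ratio $x=\omega_1/\omega_2$ is determined by
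\begin{equation}
\sqrt b=\frac{x}{1+x^2}.
\end{equation}
Call $b$ {\it resonant} if $x$ is rational. Nonresonant values are dense, and they include both endpoints of $J$, where $\sqrt b$ is irrational.

At a resonant value $b^*$ write $x=p/q$ in lowest terms and label the modes by $m\in\{p,q\}$. Their frequencies are $m\nu_0$, where $\nu_0=(p^2+q^2)^{-1/2}$. With $\Delta=(q^2-p^2)\nu_0^2$,
\begin{equation}\label{dm}
e_{b^*}'(jm\nu_0)=jd_m,\qquad d_p=2p\nu_0\Delta>0,\qquad d_q=-2q\nu_0\Delta<0 .
\end{equation}

\head{Lemma 5}

Let $b^*$ be resonant, with $r_p,r_q\ne0$, and let $S=\{p,q\}$. Let $Y$ as in (\ref{df}) and $\kappa>0$ depend continuously on a point of a rectangle. Put
\begin{equation}
E_m=1+\kappa\,\Re(r_mW_m),\qquad m=p,q .
\end{equation}
If $(E_p,E_q)$ changes sign, then for every small $\epsilon$ there is $b=b^*+O(\epsilon)$ such that $G_b$ oscillates with $\kappa\Phi$, for one of the values of $\kappa$.

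Proof: Put $\nu=\nu_0+\epsilon\xi_1$ and $b=b^*+\epsilon\xi_2$. For bounded $\xi_1,\xi_2$,
\[
\frac1{\kappa G_b(jm\nu)}\to Z_m=\frac{1+j\eta_m}{\kappa r_m},\qquad\eta_m=m\xi_1-\frac{\xi_2}{d_m},\qquad m=p,q,
\]
while $G_b(jm\nu)=O(\epsilon)$ uniformly for $|m|\ne p,q$. Since $d_p>0>d_q$, we may use $\eta_p,\eta_q$ as independent parameters in place of $\xi_1,\xi_2$. Now
\[
\kappa r_m(Z_m+W_m)=E_m+j\big(\eta_m+\kappa\,\Im(r_mW_m)\big).
\]
This map changes sign when $(\eta_p,\eta_q)$ ranges over a large square. By Lemma 4, some $\kappa G_b$ oscillates with $\Phi$. Equivalently, $G_b$ oscillates with $\kappa\Phi$. This completes the proof.

\head{Lemma 6}

Let $\Phi$ be globally Lipschitz and not linear, with $\Phi(0)=0$, and let $\Psi(y)=\int_0^y\Phi$. There is a sign $\sigma\in\{1,-1\}$ such that, for all coprime positive integers $p<q$ with $(-1)^{p+q}=\sigma$, the function
\begin{equation}
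I_A(\phi)=\frac1{2\pi}\int_0^{2\pi}\Psi\big(A\cos(pt+\phi)+A\cos qt\big)\,dt
\end{equation}
is nonconstant for some $A>0$.

Proof: For $\sigma=\pm1$ put
\[
\Psi_\sigma(y)=\tfrac12\big(\Psi(y)+\sigma\Psi(-y)\big),\qquad\Theta_\sigma(x)=e^{-2x}\Psi_\sigma(e^x).
\]
The functions $\Theta_\sigma$ are bounded and continuous. If $\Theta_{-1}=0$ and $\Theta_1$ is constant, then $\Phi$ is linear. So we can choose $\sigma=-1$ with $\Theta_\sigma\ne0$, or $\sigma=1$ with $\Theta_\sigma$ nonconstant.

The $q$-th Fourier coefficient of $I_A$ is the mean of
\[
\Psi(A\cos\theta_1+A\cos\theta_2)\,e^{-j(q\theta_1-p\theta_2)}
\]
over the two-dimensional torus. Substitute $\theta_1=u+v$, $\theta_2=u-v$. Since $q-p$ and $q+p$ have the same parity, the symmetries of the cosine reduce this mean to
\[
\frac4{\pi^2}\int_0^{\pi/2}\!\!\int_0^{\pi/2}\Psi_\sigma(2A\cos u\cos v)\cos((q-p)u)\cos((q+p)v)\,du\,dv .
\]
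With $2A=e^x$ this equals $4\pi^{-2}e^{2x}(\Theta_\sigma*K_{q-p}*K_{q+p})(x)$. Here $K_l\in L^1(\mathbb R)$ is the image of the measure $\cos^2u\cos lu\,du$ on $(0,\pi/2)$ under $u\mapsto-\log\cos u$. By Cauchy's beta integral, with $s=2+j\tau$,
\[
\hat K_l(\tau)=\int_0^{\pi/2}\cos^su\,\cos lu\,du
=\frac{\pi\,\Gamma(s+1)}{2^{s+1}\,\Gamma(1+\frac{s+l}2)\,\Gamma(1+\frac{s-l}2)} .
\]
For positive $l$ this can vanish only if $\tau=0$ and $l$ is even.

Suppose all $I_A$ are constant, so that the convolution vanishes. Wiener's theorem \cite[Theorem 9.3]{rud} states that if $\Theta\in L^\infty$, $K\in L^1$ and $\Theta*K=0$, then the support of $\hat\Theta$ lies in the zero set of $\hat K$. For $\sigma=-1$ this gives $\Theta_\sigma=0$. For $\sigma=1$ the support lies in $\{0\}$, so $\Theta_\sigma$ is a bounded polynomial, hence constant. Both contradict the choice of $\sigma$. This completes the proof.

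\head{Theorem 1}

Let $\Phi:\mathbb R\to\mathbb R$ be globally Lipschitz and not linear, with $\Phi(0)=0$. Let $L,\delta>0$. There is $a>0$ such that, for all sufficiently small $\epsilon>0$, the interval plant
\begin{equation}
G_b(s)=\frac{\epsilon a s^2}{(s+\epsilon)^4+(s+\epsilon)^2+b},\qquad b\in J,
\end{equation}
has the following properties.

\noindent 1) Every member is stable with every constant gain in $[-L,L]$.

\noindent 2) Both vertex plants are stable with $\Phi$.

\noindent 3) Every subinterval of $J$ of length $\delta$ contains a value of $b$ for which $G_b$ is stable with $\Phi$, and a value for which $G_b$ oscillates with $\Phi$.

Proof: The residues are purely imaginary. So 1) follows from (\ref{poles}) for any fixed $a$.

Let $b$ be nonresonant, and write $r_m=j\rho_m$. In Lemma 1 take $C_m=1$ and $F=-\Phi(y)v$. With $\chi_m=e^{j\theta_m}$,
\[
F(\chi z)=\sum_m\rho_m\frac{\partial}{\partial\theta_m}\Psi(y(\chi z)).
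\]
The angles are independent and uniform, so the mean is zero. Hence, for any fixed $a$, the plant $G_b$ is stable with $\Phi$ when $\epsilon$ is small.

Next let $b^*$ be resonant, with $p+q$ of the parity given by Lemma 6, and take $A$ from that lemma. Put
\[
Y=A\cos(pt+\phi)+B\cos qt,\qquad\kappa=1,\qquad a'=\frac{a\nu_0}{2\Delta}.
\]
By (\ref{dm}), $r_p=ja'p$ and $r_q=-ja'q$. Thus
\[
E_p=1-a'p\,\Im W_p,\qquad E_q=1+a'q\,\Im W_q .
\]
The identity $\int_0^{2\pi}\Phi(Y)\dot Y\,dt=0$ reads $p|Y_p|^2\Im W_p+q|Y_q|^2\Im W_q=0$. Therefore
\begin{equation}\label{bal}
A^2E_p-B^2E_q=A^2-B^2 .
\end{equation}
At $B=A$ we have $I_A'(\phi)=2|Y_p|^2\Im W_p$. Since $I_A$ is periodic and nonconstant, $\Im W_p$ is negative at some $\phi_0$ and positive at some $\phi_1$. These signs persist for $B$ in a small closed interval centered at $A$. For all large $a$, then, $E_p>0$ on the side $\phi=\phi_0$ of the resulting rectangle and $E_p<0$ on the side $\phi=\phi_1$. The combination (\ref{bal}) has opposite signs on the other two sides. By Lemma 5, some $G_b$ with $b=b^*+O(\epsilon)$ oscillates with $\Phi$.

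Reduced fractions $p/q$ with $p+q$ of either prescribed parity are dense. Choose a finite set of such resonant values in the interior of $J$, and a finite set of nonresonant values including the endpoints, each meeting every subinterval of length $\delta/2$. Take $a$ large enough for all the chosen resonances, and then $\epsilon$ small. This completes the proof.

\head{Corollary 1}

Let $\Phi:\mathbb R\to\mathbb R$ be globally Lipschitz with $\Phi(0)=0$. Stability of the vertex plants with $\Phi$ implies stability of all members with $\Phi$, for every interval plant, if and only if $\Phi$ is linear.

Proof: Necessity is Theorem 1. For sufficiency let $\Phi(y)=ky$. Then $f+kg$ ranges over a monic interval polynomial whose vertices come from vertex plants, and Kharitonov's theorem applies. This completes the proof.

\vspace{0.3cm}

The order in Theorem 1 cannot be lowered. Kalman's conjecture holds in orders up to three \cite{bara}. In those orders, property 1) excludes oscillations for every smooth $\Phi$ with $\Phi(0)=0$ and Lipschitz constant less than $L$.

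We now turn from a single nonlinearity to the whole sector.

\head{Theorem 2}

Let $L>1$ and $\delta>0$. There is $\theta>0$ such that, for all sufficiently small $\epsilon>0$, the interval plant
\begin{equation}
G_b(s)=\frac{\epsilon\,\theta^{-12/5}\,(4s^3+2s-\theta)}{(s+\epsilon)^4+(s+\epsilon)^2+b},\qquad b\in J,
\end{equation}
has the following properties.

\noindent 1) Every member is stable with every constant gain in $[0,L]$.

\noindent 2) Both vertex plants are absolutely stable in $[0,L]$.

\noindent 3) Every subinterval of $J$ of length $\delta$ contains a value of $b$ for which $G_b$ is absolutely stable in $[0,L]$, and a value for which $G_b$ oscillates with a time-invariant Lipschitz nonlinearity in the sector $[0,1/L]$.

Proof: Put $a=\theta^{-12/5}$ and write $e_b'(j\omega_m)=jd_m$ for every $b\in J$. The numbers $|d_m|$ are bounded away from zero on $J$, and
\begin{equation}
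r_m=a(1+j\theta/d_m).
\end{equation}
So 1) follows from (\ref{poles}). If $b$ is nonresonant, apply Lemma 3 with $c=0$, $\mu_0=1/2$, $\varsigma=49/20$, and a constant multiple of $\theta$ in place of $\theta$. Since $a\theta^{\varsigma}=\theta^{1/20}\to0$, the plant $G_b$ is absolutely stable in $[0,L]$ if $\theta$ is small and then $\epsilon$ is small.

Now fix a resonant value with $p+q$ odd, and consider
\[
U(t)=\frac{\sin pt}p-\frac{\sin qt}q=c_3t^3+O(t^5),\qquad c_3=\frac{q^2-p^2}6>0 .
\]
All zeros of $U$ other than $0$ modulo $2\pi$ are simple. Indeed, $\dot U=0$ gives $|\sin pt|=|\sin qt|$, and then $U=0$ forces both sines to vanish. So $t\in\pi\mathbb Z$, while $\dot U(\pi)\ne0$ because $p+q$ is odd.

Define
\[
\ell=\frac1{pd_p}-\frac1{qd_q}>0,\qquad\varphi(x)=\max(0,\min(x,\ell-x)),\qquad\Phi(y)=\theta\varphi(y/\theta).
\]
This $\Phi$ is Lipschitz and lies in the sector $[0,1]$. Take
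\[
Y=U+\theta u\cos pt,\qquad u\in[0,\ell],
\]
and let $Y^{(m)}=2\Re(Y_me^{jmt})$. Denote the mean over a period by $\langle\cdot\rangle$. From (\ref{df}),
\begin{equation}\label{work}
2|Y_m|^2\,\Re(r_mW_m)=a\langle\Phi(Y)v_m\rangle,\qquad v_m=Y^{(m)}-\frac{\theta}{md_m}\dot Y^{(m)} .
\end{equation}
Moreover
\[
v_p=\frac{\sin pt}p+O(\theta),\qquad
v_p+v_q=Y-\theta\Big(\frac{\cos pt}{pd_p}-\frac{\cos qt}{qd_q}\Big)+O(\theta^2).
\]

The function $\Phi(Y)$ is $O(\theta)$ and vanishes unless $|U|\le2\ell\theta$. Near the simple zeros of $U$ this set has measure $O(\theta)$. Those parts contribute $O(\theta^2)$ to $\langle\Phi(Y)v_p\rangle$ and $O(\theta^3)$ to $\langle\Phi(Y)(v_p+v_q)\rangle$. Near the origin put $t=\theta^{1/3}\tau$. Then $\tau$ stays bounded and $Y/\theta\to c_3\tau^3+u$. Hence, uniformly in $u$ as $\theta\to0$,
\begin{equation}\label{asym}
\langle\Phi(Y)v_p\rangle=\theta^{5/3}(P(u)+o(1)),\qquad
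\langle\Phi(Y)(v_p+v_q)\rangle=-\theta^{7/3}(Q(u)+o(1)),
\end{equation}
where
\begin{align*}
P(u)&=\frac1{2\pi}\int_{\mathbb R}\varphi(c_3\tau^3+u)\,\tau\,d\tau,\\
Q(u)&=\frac1{2\pi}\int_{\mathbb R}\varphi(c_3\tau^3+u)\,(\ell-c_3\tau^3-u)\,d\tau .
\end{align*}
Since $\varphi$ is positive exactly on $(0,\ell)$, the continuous function $Q$ is positive, and $P(0)>0>P(\ell)$.

Put $\kappa=K\theta^{1/15}$, so that $\kappa a\theta^{7/3}=K$. By (\ref{work}) and (\ref{asym}), for $K$ in a fixed compact subset of $(0,\infty)$,
\begin{align*}
2|Y_p|^2E_p&=O(1)+K\theta^{-2/3}(P(u)+o(1)),\\
2|Y_p|^2E_p+2|Y_q|^2E_q&=\frac1{2p^2}+\frac1{2q^2}-KQ(u)+o(1).
\end{align*}
Choose $0<K_0<K_1$ such that the limit of the second expression is positive at $K_0$ and negative at $K_1$, for all $u$. For small $\theta$ the first expression is positive at $u=0$ and negative at $u=\ell$. So $(E_p,E_q)$ changes sign on $[0,\ell]\times[K_0,K_1]$. Also $\kappa\le K_1\theta^{1/15}\le1/L$ for small $\theta$. Lemma 5 gives an oscillating member within $O(\epsilon)$ of the resonant value.

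Choose finite sets of resonant and nonresonant values as in the proof of Theorem 1, with $p+q$ odd. Take $\theta$ small enough for all of them, and then $\epsilon$ small. This completes the proof.

\vspace{0.3cm}

The stability assertions above hold near a triple, so they survive small changes of all coefficients. The point intervals can therefore be widened slightly without losing stability of any vertex.

\section{Further Extensions and Applications}

\subsection{Finite Stability Criteria}

Identify fourth order plants with their coefficient vectors in $\mathbb R^8$. Call a set or function {\it definable} if it is definable in some o-minimal expansion of the real field \cite{vdd}. This covers every finite formula built from real constants, arithmetic operations, inequalities, $\exp$, $\log$, $\arctan$, analytic functions restricted to compact boxes, and quantifiers over real variables \cite{vdm}. Examples are the Routh--Hurwitz, circle and Popov conditions, the existence of a polynomial Lyapunov function of fixed degree common to all gains in a sector, and the feasibility of a matrix inequality of fixed size with polynomial data. We use one fact \cite[Chapter 3]{vdd}: the intersections of a definable set with the lines parallel to a coordinate axis have a uniformly bounded number of connected components.

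For a plant with Hurwitz denominator, let $k_{\rm tv}$ be the supremum of the $k$ for which it is absolutely stable in $[0,k]$. Let $k_{\rm ti}\ge k_{\rm tv}$ be the supremum of the $k$ for which the loop is globally asymptotically stable with all time-invariant Lipschitz nonlinearities in $[0,k]$.

\head{Theorem 3}

\noindent 1) Let $\Phi$ be globally Lipschitz and not linear, with $\Phi(0)=0$. The set of fourth order plants that are stable with $\Phi$ is not definable. The same holds for global asymptotic stability.

\noindent 2) There are no definable function $k$ with values in $[0,\infty]$ and constant $C\ge1$ such that
\begin{equation}
k_{\rm tv}(G)/C\le k(G)\le C\,k_{\rm ti}(G)
\end{equation}
for all fourth order plants $G$ with Hurwitz denominator.

Proof: A family (\ref{fam}) lies on a line parallel to a coordinate axis. Either set in 1) contains the stable members given by Theorem 1 and excludes the oscillating ones. As $\delta\to0$, the number of its components on such lines is unbounded. For 2), apply Theorem 2 with $L>C$. The definable set $\{k\ge1\}$ would contain the members with $k_{\rm tv}\ge L$ and exclude those with $k_{\rm ti}\le1/L$. Its number of components would again be unbounded. This completes the proof.

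\vspace{0.3cm}

In particular, every definable sufficient condition for absolute stability is conservative by an unbounded factor in order four. The theorem does not exclude iterative algorithms, or hierarchies of tests of growing size.

\subsection{Testing Sets and the Index of Strict Positive Realness}

One may still hope that edges, or faces of some higher dimension, suffice. We exclude this using the unit saturation $\sat y=\max(-1,\min(y,1))$. It is odd and monotone, with slopes in $[0,1]$, so the result applies to those smaller classes of nonlinearities too.

\head{Lemma 7}

Let $\Phi=\sat$, $\beta>0$ and $0<\eta<1$. There are an arbitrarily large finite set $S$, a function $Y$ as in (\ref{df}), and signs $\sigma_m=\pm1$ such that
\begin{equation}
\Big|W_m-\frac1{1-j\sigma_m\beta}\Big|\le2\eta,\qquad\forall m\in S .
\end{equation}

Proof: Let $\dz y=y-\sat y$ be the dead zone. We first find a band-limited pulse on which $\dz$ acts almost as the identity within the band. We then add a small signal in quadrature with it.

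Let $\mathcal B$ be the space of real $p\in L^2(\mathbb R)$ whose transform $\hat p(\xi)=\int p(t)e^{-j\xi t}dt$ is supported in $[-1,1]$. Its members are continuous, vanish at infinity and satisfy $\|p\|_\infty\le\|p\|_2$. Weak convergence in $\mathcal B$ implies pointwise convergence. Put
\[
\mathcal J(p)=\int(\dz p)^2,\qquad c_R=\sup\{\mathcal J(p)/\|p\|_2^2:\ p\in\mathcal B,\ 0<\|p\|_2\le R\}.
\]
The ratio $\mathcal J(sp)/s^2$ is nondecreasing in $s>0$ and tends to $\|p\|_2^2$. Hence we can fix $R$ with $c_R>1-\eta$, and take a maximizing sequence $p_i$ of norm $R$ with $\mathcal J(p_i)>0$. After translations $|p_i(0)|\ge1$. A subsequence then converges weakly to some $p\ne0$, and $\|p_i-p\|_2^2\to R^2-\|p\|_2^2$. As in the Brezis--Lieb lemma \cite{bl},
\[
\mathcal J(p_i)=\mathcal J(p)+\mathcal J(p_i-p)+o(1).
\]
Indeed, the difference of the integrands tends to zero boundedly and pointwise. It is at most $C(|p||p_i-p|+p^2)$ in modulus, so its tails are uniformly small. Thus
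\[
c_RR^2\le\mathcal J(p)+c_R(R^2-\|p\|_2^2),
\]
and $p$ attains $c_R$. Rescale $p$ to norm $R$, where it maximizes $\mathcal J$ on the sphere. With $w=\dz p$, the Lagrange condition is
\begin{equation}
\hat w=\kappa\hat p\quad\mbox{on }[-1,1],\qquad\kappa=R^{-2}\int pw\in(1-\eta,1],
\end{equation}
where the bounds follow from $w^2\le pw\le p^2$. The function $w$ is nonzero and has compact support, so $\hat w$ is entire and nonconstant.

For small $\tau>0$ let $B=\{\xi\in[-1,1]:|\hat w(\xi)|\ge\tau\}$. This is a symmetric finite union of intervals and points. Define $p_\tau$ by $\hat p_\tau=1_B\hat w/\kappa$. The measure of $[-1,1]\setminus B$ tends to zero with $\tau$, so
\begin{equation}\label{cut}
\|p-p_\tau\|_\infty=o(\tau).
\end{equation}
For large $T$ put $\xi_m=2\pi m/T$, $S=\{m\ge1:\xi_m\in B\}$, and
\[
u_T(t)=2\Re\sum_{m\in S}\frac{\hat w(\xi_m)}{\kappa T}e^{j\xi_mt},\qquad
n_T(t)=2\Re\sum_{m\in S}\frac{j\sigma_m\hat w(\xi_m)}{\beta\kappa T}e^{j\xi_mt}.
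\]
Note that $|S|\to\infty$ as $T\to\infty$.

Consider the step function equal to $\hat w(\xi_m)/\kappa$ on the interval of length $2\pi/T$ centered at $\xi_m$, for $|m|\in S$, and zero elsewhere. It tends to $\hat p_\tau$ in $L^1$. Its inverse transform is $s_Tu_T$, where $s_T(t)=\sin(\pi t/T)/(\pi t/T)$. So $s_Tu_T\to p_\tau$ uniformly. Now $s_T\ge2/\pi$ for $|t|\le T/2$, $s_T\to1$ locally uniformly, and $p_\tau$ vanishes at infinity. It follows that $\sup_{|t|\le T/2}|u_T-p_\tau|\to0$.

By the Salem--Zygmund inequality \cite{kah}, for any complex $c_1,\dots,c_l$, $l\ge2$, there are signs with
\[
\Big\|\sum\sigma_mc_me^{jmt}\Big\|_\infty\le C\Big(\log l\sum|c_m|^2\Big)^{1/2}.
\]
So we can choose the $\sigma_m$ with $\|n_T\|_\infty=O(\sqrt{\log T/T})$.

Let $y=u_T+n_T$, and let $K$ be the compact set $\{|p|\ge1/2\}$. Using (\ref{cut}), choose $\tau$ small and then $T$ large, so that $K\subset[-T/2,T/2]$ and
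\[
\sup_{|t|\le T/2}|y-p|\le\min(1/2,\ \eta\tau/|K|).
\]
On this period both $\dz y$ and $w$ vanish outside $K$. Hence, for $m\in S$,
\[
\Big|\int_{-T/2}^{T/2}\dz y(t)\,e^{-j\xi_mt}dt-\hat w(\xi_m)\Big|\le\eta\tau\le\eta|\hat w(\xi_m)| .
\]
For $Y(t)=y(Tt/2\pi)$ this gives
\[
W_m=1-\frac{\kappa(1+\eta_m)}{1+j\sigma_m/\beta},\qquad|\eta_m|\le\eta .
\]
Finally, $1-(1+j\sigma_m/\beta)^{-1}=(1-j\sigma_m\beta)^{-1}$. This completes the proof.

\head{Theorem 4}

For every integer $d\ge1$ and every $L>1$ there is an order $n=n(d,L)>2d$ with the following property. For any $\rho^*\in[-1,1]^d$ and $\delta>0$ there is an interval plant of order $n$,
\begin{equation}\label{box}
G_\rho(s)=\frac{g(s)}{f(s)+\ell\,(\rho_1+\rho_2s^2+\dots+\rho_ds^{2d-2})},\qquad\rho\in[-1,1]^d,
\end{equation}
with $\ell>0$, such that

\noindent 1) every member is stable with every constant gain in $[0,L]$;

\noindent 2) $G_\rho$ is absolutely stable in $[0,L]$ whenever $|\rho-\rho^*|\ge\delta$;

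\noindent 3) $G_{\rho^*}$ oscillates with the unit saturation;

\noindent 4) $\Re G_\rho(j\omega)\ge-1-1/L$ for all $\rho$ and all $\omega\in\mathbb R$.

Proof: Put $c=2d$ and fix $\varsigma\in(2,2+\mu_c)$. Since $\varsigma>2$, we can choose $\beta\ge3$ so large that (\ref{gain}) holds with $k=L$, $a=2\beta^2$ and $\theta=3/\beta$. Let $\mathcal R$ be the open set of complex $r$ with
\begin{equation}
0<\Re r<a,\qquad|\Im r|<\theta\,\Re r,\qquad\tfrac12(\Re r-|r|)>-1-1/L .
\end{equation}
It contains both numbers $-(1\mp j\beta)^2=\beta^2-1\pm2j\beta$. By Lemma 7 there are $S$, $Y$ and $\sigma_m$, with $M=|S|\ge d$, such that
\[
r_m^*=-\frac{1-j\sigma_m\beta}{W_m}\in\mathcal R,\qquad m\in S .
\]
Let $\Lambda\subset\mathcal R^S$ be a small compact box centered at $(r_m^*)$. Take $\eta=\eta(2M,L,a)$ from Lemma 3. Choose positive numbers $\zeta_1,\dots,\zeta_M$ that are algebraically independent over $\mathbb Q$. For $\lambda\in\Lambda$ define
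\begin{equation}
G_{\epsilon,\lambda}(s)=\sum_{m\in S}\frac{\epsilon\lambda_m}{s+\epsilon-j(m+\epsilon\sigma_m\beta)}
+\sum_{i=1}^M\frac{\epsilon\eta/2}{s+\epsilon-j\zeta_i}+\mbox{c.c.},
\end{equation}
where c.c.\ stands for the same terms with conjugated coefficients. The order $n=4M$ depends only on $d$ and $L$.

{\it The oscillating member.} Apply Lemma 4 with $\nu=1$ and with $Y$ fixed. Since no $\zeta_i$ is an integer, $G_{\epsilon,\lambda}(jm)=O(\epsilon)$ uniformly for $|m|\notin S$. For $m\in S$,
\[
Z_m=\frac{1-j\sigma_m\beta}{\lambda_m},\qquad\frac{\lambda_m}{W_m}(Z_m+W_m)=\lambda_m-r_m^* .
\]
This map changes sign on $\Lambda$. So for every small $\epsilon$ some $G_{\epsilon,\lambda}$ oscillates with saturation.

{\it The interval family.} Write $G_{\epsilon,\lambda}=\epsilon g_{\epsilon,\lambda}/(e+\epsilon h_\epsilon)$, where
\[
e=e_1e_2,\qquad e_1=\prod_{m\in S}(s^2+m^2),\qquad e_2=\prod_{i=1}^M(s^2+\zeta_i^2).
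\]
As $\epsilon\to0$, the polynomials $g_{\epsilon,\lambda}$ and $h_\epsilon$ converge, uniformly in $\lambda$, to limits $g_\lambda$ and $h$. The triple $(e,g_\lambda,h)$ has all dampings equal to $1$, and residues $\lambda_m$ and $\eta/2$. Put
\begin{equation}
P_\rho(s)=\ell\sum_{i=1}^d(\rho_i-\rho_i^*)s^{2i-2},\qquad
G_\rho=\frac{\epsilon g_{\epsilon,\lambda}}{e+P_\rho+\epsilon h_\epsilon}.
\end{equation}
This family has the form (\ref{box}), and $G_{\rho^*}=G_{\epsilon,\lambda}$.

For small $\ell$, $(e+P_\rho,g_\lambda,h)$ is a triple. Denote its frequency near $m\in S$ by $\omega_m$. By continuity and compactness we can fix $\ell$ so that the following hold for all $\rho$ and $\lambda$. All dampings are at least $1/2$. The residues at the $\omega_m$ lie in $\mathcal R$. The other residues have positive real part and modulus less than $\eta$. Finally, the damping $\alpha$ and residue $r$ of every mode satisfy
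\begin{equation}\label{left}
\frac{\Re r-|r|}{2\alpha}>-1-\frac1L .
\end{equation}

{\it The defect.} We claim that for every $\rho\ne\rho^*$ the frequencies $\omega_m$, $m\in S$, have defect less than $2d$. They satisfy
\[
e_1(j\omega_m)\,e_2(j\omega_m)=-P_\rho(j\omega_m).
\]
The nonzero even polynomial $P_\rho$ vanishes at no more than $d-1$ of these points. At the others $e_1(j\omega_m)\ne0$. Since $e_1$ has integer coefficients, $e_2(j\omega_m)$ then lies in the field generated over $\mathbb Q$ by $\omega_m$ and the $d$ coefficients of $P_\rho$.

Let $\mathbb K$ be the field generated by all the $\omega_m$, these $d$ coefficients, and the at most $d-1$ exceptional values $e_2(j\omega_m)$. As a polynomial in $s^2$, $e_2$ is monic of degree $M$ and takes values in $\mathbb K$ at $M$ distinct points of $\mathbb K$. By interpolation its coefficients lie in $\mathbb K$. So all the $\zeta_i$ are algebraic over $\mathbb K$, and $\mathbb K$ has transcendence degree at least $M$. Hence at least $M-(2d-1)$ of the $\omega_m$ are algebraically independent, and in particular linearly independent over $\mathbb Q$. This proves the claim.

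{\it Conclusion.} By Lemma 3, absolute stability in $[0,L]$ holds near each triple of the compact set given by $|\rho-\rho^*|\ge\delta$ and $\lambda\in\Lambda$. This gives 2) for all small $\epsilon$ and all $\lambda$. Property 1) follows from (\ref{poles}). At any point $j\omega$, all but at most one of the partial fractions of $G_\rho$ are $O(\epsilon)$. The remaining one has real part at least $(\Re r-|r|)/(2\alpha)+o(1)$, so (\ref{left}) gives 4). Fix $\epsilon$ small, and choose $\lambda$ so that 3) holds. This completes the proof.

\head{Corollary 2}

Let $n=n(d,L)$ and $X\subset[-1,1]^d$. Suppose that, for every family (\ref{box}) of order $n$, absolute stability in $[0,L]$ of the members with $\rho\in X$ implies that no member oscillates with the unit saturation. Then $X$ is dense in $[-1,1]^d$.

Proof: Otherwise choose $\rho^*$ at distance at least some $\delta>0$ from $X$, and apply Theorem 4. This completes the proof.

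\vspace{0.3cm}

In particular, the whole boundary of the box is not a testing set. Property 4) shows that the index of \cite{wang} satisfies $\gamma_0\ge-1-1/L$ for these families. The twelve vertex test therefore certifies every sector $[0,k]$ with $k<L/(L+1)$, and by 3) the sector $[0,1]$ already fails. So the index is almost exact for the family, although all members outside a small neighborhood have margin at least $L$.

\section{Conclusions}

The vertex results for interval Lur'e systems are properties of the frequency domain criteria, and nonlinear stability does not share them. Among globally Lipschitz feedbacks vanishing at zero, a vertex theorem characterizes the linear ones. In order four the absolute stability margin can vary by any factor, any number of times, along a single coefficient, and no definable function approximates it within a constant factor. In suitable higher orders, a testing set valid for all families must be dense. A stronger test applied separately to the vertices therefore cannot replace the circle criterion unless it has a vertex theorem of its own.

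Our constructions use weak damping. We have not estimated how small $\epsilon$ must be, or how large $n(d,L)$ is. We also leave open whether absolute stability in a sector has a vertex test for plants of order less than four.

\end{document}
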